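\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}[thm]{Assumption}
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ez}{\mathcal{E}_{\mathbf z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bfe}{\mathbf e}

\begin{document}
\title{The Qualification of Early Stopping for Learning with Convex Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the square loss, early stopped gradient descent exploits any amount of smoothness of the target, while Tikhonov regularization does not. We show that for general convex losses this ranking is reversed. Let $Q$ be the condition number of the loss and let $r$ be the source exponent, so that $r=1/2$ means that the target lies in the reproducing kernel Hilbert space. Tikhonov regularization attains the minimax rate up to $r=1$ for every $Q$. Early stopping attains it only up to a critical exponent, which satisfies
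\[
2r^*(Q)-1=\frac{1}{1+\Theta(\log^2Q)}\qquad\text{for all }Q>1,
\]
with universal implied constants. In particular, for every expectile loss other than the square loss, there is a problem with an infinitely smooth target on which early stopping is polynomially worse than Tikhonov regularization. This holds for all bounded step sizes and all stopping rules, with or without averaging. For the absolute loss, the subgradient method cannot be guaranteed to exploit any exponent above $1/2$.
\end{abstract}

\section{Introduction}

An optimization method that is stopped before convergence acts as a regularizer. A single run then yields a whole family of estimators, and the number of iterations controls both their cost and their complexity. A basic question is whether this device can replace penalization at no statistical price.

For the square loss the answer is well understood. Smoothness of the target is measured by a source exponent $r$, and the largest exponent for which a method attains the minimax rate is called its \emph{qualification}. Gradient descent has infinite qualification \cite{YRC,BPR,BM}, whereas Tikhonov regularization stops improving at $r=1$ \cite{LZL}. In well-specified linear regression, gradient descent even dominates Tikhonov regularization problem by problem \cite{WBKLY}.

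Lin, Rosasco and Zhou \cite{LRZ} extended iterative regularization to general convex losses. Their rates were slower than those known for Tikhonov regularization and for the square loss, and they expected both gaps to be technical. Later work has supported the view that early stopping is as good as penalization \cite{WYW,SMR,WBTY,PZTT,SLS}. However, these guarantees for general losses do not improve with the source exponent beyond $r=1/2$, where the target enters the reproducing kernel Hilbert space. Yet it is only for smoother targets that least squares theory tells the two methods apart.

This paper studies such targets. We prove that early stopping remains minimax optimal on an interval of exponents above $1/2$, for every smooth and strongly convex loss. We also prove that, in the worst case, this interval ends strictly before $r=1$, and we determine its length as a function of the condition number $Q$ of the loss, up to the value of one universal constant. Thus the qualification of gradient descent is infinite for $Q=1$, is smaller than that of Tikhonov regularization for every $Q>1$, and tends to $1/2$ at the speed $\log^{-2}Q$. The reason is that a nonlinear gradient iteration can move the error from directions that are learned quickly into directions that are learned slowly, and can repeat this on every time scale.

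Section \ref{sec:alg} describes the algorithms. Section \ref{sec:main} states and discusses the results. Section \ref{sec:comp} gives upper and lower bounds for the noise-free iteration, and Section \ref{sec:sample} accounts for sampling and completes the proofs.

\section{Learning Algorithm}\label{sec:alg}

We recall the setting of \cite{LRZ} and the estimators to be compared.

\subsection{Problem Statement}

Let $\rho$ be a probability measure on $X\times\R$, where $X$ is a separable metric space, and let $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ be an independent sample from $\rho$. For a measurable loss $V\ge0$, convex in its second argument, put
\[
\E(f)=\int V(y,f(x))\,d\rho,\qquad \Ez(f)=\frac1m\sum_{j=1}^mV(y_j,f(x_j)).
\]
We write $f_*$ for a minimizer of $\E$ among measurable functions, and study the excess risk $\E(f)-\E(f_*)$. The norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$, and $s_\pm=\max\{\pm s,0\}$.

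\begin{ex}
For $Q\ge1$, the asymmetric least squares loss \cite{NP} is
\[
V_Q(y,a)=\tfrac12(y-a)_+^2+\tfrac Q2(y-a)_-^2 .
\]
Its target is a conditional expectile, and $Q=1$ gives the square loss. Its derivative in $a$ is $-\varphi(y-a)$, where
\[
\varphi(s)=\min\{s,Qs\}.
\]
We also consider the absolute loss $|y-a|$, whose target is the conditional median.
\end{ex}

\subsection{Early Stopping and Tikhonov Regularization}

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $(\HK,\|\cdot\|)$. Write $K_x=K(x,\cdot)$, and let $V'_-$ be the left derivative of $V$ in its second argument. Given step sizes $\eta_k>0$, the subgradient iteration is
\begin{equation}\label{alg}
f_0=0,\qquad f_{k+1}=f_k-\frac{\eta_k}m\sum_{j=1}^mV'_-(y_j,f_k(x_j))K_{x_j}.
\end{equation}
The elapsed time and the averaged iterate are
\[
t_k=\sum_{i<k}\eta_i,\qquad \bar f_k=\frac1{t_k}\sum_{i<k}\eta_if_i .
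\]
The Tikhonov estimator $f_{\mathbf z,\lambda}$ minimizes $\Ez(f)+\frac\lambda2\|f\|^2$ over $\HK$.

\section{Main Results with Discussions}\label{sec:main}

\subsection{Assumptions}

The first assumption says that the loss has condition number at most $Q$.

\begin{as}\label{as:loss}
The loss is differentiable in its second argument, and for some $Q\ge1$,
\[
1\le\frac{V'(y,a)-V'(y,a')}{a-a'}\le Q\qquad\text{for all $y$ and all }a\ne a'.
\]
Moreover, $|V'(y,f_*(x))|\le M$ almost surely.
\end{as}

Since $V'(y,f_*(x))$ has conditional mean zero given $x$, this implies
\begin{equation}\label{sandwich}
\tfrac12\|f-f_*\|_\rho^2\le\E(f)-\E(f_*)\le\tfrac Q2\|f-f_*\|_\rho^2 .
\end{equation}
The other two assumptions are the usual source and capacity conditions. They involve the covariance operator $\Sigma=\int K_x\otimes K_x\,d\rho_X$ on $\HK$.

\begin{as}\label{as:source}
For some $r\ge1/2$ we have $f_*=\Sigma^{r-1/2}g$ with $g\in\HK$.
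\end{as}

\begin{as}\label{as:cap}
For some $\gamma\in(0,1]$ and $c_\gamma>0$, we have $\mathcal N(\lambda):=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.
\end{as}

The value $r=1/2$ corresponds to the most favorable approximation exponent in \cite{LRZ}, namely $\beta=1$. The benchmark rate is $m^{-2r/(2r+\gamma)}$. It is minimax optimal for the square loss \cite{CDV,BM}, which belongs to our class of losses for every $Q$.

\subsection{Finite Sample Bounds for Smooth Loss Functions}

Our first result shows that early stopping can always use some smoothness beyond $\HK$.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{as:loss}--\ref{as:cap} hold with
\begin{equation}\label{range}
2r-1<\underline b(Q):=\max\left\{\frac{4\sqrt Q}{(1+\sqrt Q)^2},\ \frac1{1+23\log^2Q}\right\}.
\end{equation}
Let $\eta_k=1/(2Q)$ and $n=\lceil2Q\,m^{1/(2r+\gamma)}\rceil$. For $0<\delta<1$, with probability at least $1-\delta$,
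\begin{equation}\label{rate}
\E(f_{2n})-\E(f_*)\le C\,m^{-\frac{2r}{2r+\gamma}}\log^6\frac4\delta,
\end{equation}
where $C$ does not depend on $m$ or $\delta$.
\end{thm}

For example, if $Q=4$ the theorem covers all $r<17/18$. For Tikhonov regularization, a standard argument gives a range that does not depend on $Q$.

\begin{pro}\label{pro:tik}
Let Assumptions \ref{as:loss}--\ref{as:cap} hold with $r\le1$, and let $\lambda=m^{-1/(2r+\gamma)}$. Then $f_{\mathbf z,\lambda}$ satisfies the bound \eqref{rate} with probability at least $1-\delta$.
\end{pro}

\subsection{Lower Bounds and the Critical Exponent}

Our main result says that a restriction of the form \eqref{range} is necessary.

\begin{thm}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $Q>1$, $V=V_Q$, $\gamma\in(0,1)$, and define $\bar r$ by
\begin{equation}\label{rbar}
2\bar r-1=\frac1{1+c_0\log^2Q}.
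\end{equation}
There are a kernel and a distribution satisfying Assumptions \ref{as:loss} and \ref{as:cap}, and Assumption \ref{as:source} for every $r$, such that the following holds. For every $H>0$ there is $c>0$ such that, with probability tending to one as $m\to\infty$,
\begin{equation}\label{lower}
\inf_{\eta_0,\eta_1,\ldots\in(0,H]}\ \inf_{k\ge1}\ \min_{f\in\{f_k,\bar f_k\}}\big\{\E(f)-\E(f_*)\big\}\ \ge\ c\,m^{-\frac{2\bar r}{2\bar r+\gamma}}.
\end{equation}
\end{thm}

The problem in this theorem does not depend on $m$. The infima are taken after the sample is drawn, so the bound covers the best iterate and any data-driven or oracle stopping rule. On the same problem, Tikhonov regularization attains $m^{-2/(2+\gamma)}$, which is smaller by a power of $m$ because $\bar r<1$.

Fix $\gamma\in(0,1)$. Call $r$ \emph{attainable} if, on every problem satisfying Assumptions \ref{as:loss}--\ref{as:cap}, some choice of bounded step sizes and stopping rule gives excess risk $O(m^{-2r/(2r+\gamma)})$ in probability. Let $r^*(Q)$ be the supremum of the attainable exponents. Least squares theory gives $r^*(1)=\infty$. Theorems \ref{thm:upper} and \ref{thm:lower} give the following.

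\begin{corollary}
For every $Q>1$,
\[
\frac1{1+23\log^2Q}\ \le\ 2r^*(Q)-1\ \le\ \frac1{1+c_0\log^2Q}.
\]
In particular, $1-r^*(Q)\asymp(Q-1)^2$ as $Q\downarrow1$, and $r^*(Q)-\frac12\asymp\log^{-2}Q$ as $Q\to\infty$.
\end{corollary}

\subsection{Iterative Regularization with the Absolute Loss}

For a nonsmooth loss, the curvature of the risk comes from the noise. A single loss can therefore produce every value of $Q$.

\begin{thm}\label{thm:abs}
Let $V(y,a)=|y-a|$, $\gamma\in(0,1)$, and let $\bar r>1/2$ be arbitrary. There are a kernel and a model $y=f_*(x)+\epsilon$ satisfying Assumption \ref{as:cap}, and Assumption \ref{as:source} for every $r$, for which \eqref{lower} holds as in Theorem \ref{thm:lower}. The noise $\epsilon$ is bounded and independent of $x$, and it has median zero and a density bounded above and away from zero on $[-1,1]$. On this problem, for $\lambda=m^{-1/(2+\gamma)}$,
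\[
\E(f_{\mathbf z,\lambda})-\E(f_*)=O\big(m^{-\frac2{2+\gamma}}\big)\quad\text{in probability}.
\]
\end{thm}

As $\gamma\to1$ and $\bar r\to1/2$, the two exponents approach $1/2$ for early stopping and $2/3$ for penalization.

\subsection{Comparison with Other Learning Algorithms}

For smooth losses of quadratic growth and $f_*\in\HK$, the bound of \cite{LRZ} has order $m^{-1/(2+2\gamma)}$, where their covering exponent corresponds to $2\gamma$. Wei, Yang and Wainwright \cite{WYW} obtained the optimal order $m^{-1/(1+\gamma)}$ for smooth and strongly convex losses. Sch\"olpple, Liu and Steinwart \cite{SLS} analyze gradient descent and penalization in one framework, under the approximation condition with $\beta\le1$. Related comparisons of the two paths are given in \cite{WBTY,PZTT}. To our knowledge, Theorem \ref{thm:upper} is the first bound faster than $m^{-1/(1+\gamma)}$ for gradient descent that holds for all smooth and strongly convex losses. Theorems \ref{thm:lower} and \ref{thm:abs} are consistent with these works, and show that the equivalence with penalization does not extend to all smoother targets.

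Source conditions beyond least squares are studied for Tikhonov regularization in \cite{MOBR}, and for its iterated version in \cite{BMR}. Those papers assume self-concordance, which controls the third derivative of the loss. They also count the exponent from $\HK$, so their exponent is our $r-1/2$. In that convention the limit of Tikhonov regularization is $1/2$, while our critical exponent lies strictly between $0$ and $1/2$.

Several of our tools have precedents outside learning theory. Decay exponents that depend on a jump in a coefficient are known for the Barenblatt filtration equation \cite{KPV}. Testing against an adjoint equation with bounded coefficients, as in Section \ref{sec:small}, is a classical device for parabolic problems \cite{PS}. Turning a vector through many small angles with little loss of length, as in Section \ref{sec:large}, is the idea behind the counterexamples to norm convergence of Baillon \cite{Baillon} and Hundal \cite{Hundal}.

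\subsection{Error Decomposition}

We use two standard facts. If $\Psi$ is convex with $Q$-Lipschitz gradient, then a gradient step of size at most $1/Q$ is nonexpansive. Moreover, the iterates $w_k$ satisfy, for $j<k$ and every $w$,
\begin{equation}\label{basic}
\Psi(w_k)-\Psi(w)\le\frac{\|w_j-w\|^2-\|w_k-w\|^2}{2(t_k-t_j)};
\end{equation}
see \cite{LRZ} or \cite[Theorem 1]{PZTT}. The same inequality holds for the gradient flow.

Under Assumptions \ref{as:loss} and \ref{as:source}, define
\[
S=\frac1m\sum_{j=1}^mK_{x_j}\otimes K_{x_j},\qquad \xi=\nabla\Ez(f_*),\qquad F(e)=\Ez(f_*+e)-\Ez(f_*)-\la\xi,e\ra .
\]
Then $F(e)\ge\frac12\la Se,e\ra$. The \emph{noise-free iteration} is
\[
e_0=-f_*,\qquad e_{k+1}=e_k-\eta_k\nabla F(e_k).
\]

\begin{lemma}\label{lem:dec}
Let $\eta_k=1/(2Q)$, $\lambda=1/t_n$ and $\nu=\|(S+\lambda)^{-1/2}\xi\|$. Then
\[
\|(S+\lambda)^{1/2}(f_{2n}-f_*)\|^2\le4\lambda\|e_n\|^2+4\lambda\|f_n-f_*-e_n\|^2+4\nu^2 .
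\]
\end{lemma}

\begin{proof}
Call the left side $s^2$. Applying \eqref{basic} to $\Ez$ between steps $n$ and $2n$, with $w=f_*$, gives $s^2\le2\nu s+\lambda\|f_n-f_*\|^2$. Now use $2\nu s\le s^2/2+2\nu^2$.
\end{proof}

The first term is a computational error and the other two are sample errors. The critical exponent is determined by the first.

\section{Computational Error}\label{sec:comp}

We first bound the noise-free iteration from above, and then construct problems on which it is slow.

\subsection{Bounds on Iterates}

The upper bound rests on two inequalities of Hardy type.

\begin{lemma}\label{lem:hardy}
Let $0<b<1$ and $\sigma>0$, and let $v$ be Lipschitz on $[0,T]$ with $v(0)=0$. Put
\[
I=\int_0^Tt^{b-1}v^2dt,\qquad P=\int_0^Tt^{b+1}\dot v^2dt,\qquad
W=\int_0^Tt^b\Big(\frac{\dot v^2}\sigma+Q\sigma v^2\Big)dt+\sqrt Q\,T^bv(T)^2 .
\]
Then $(2-b)\sqrt Q\,I\le W$. If $\ell=\log Q\ge1$ and $b\le1/(2\ell)$, then also $I\le(3+8\ell)W/Q+4\ell^2P$.
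\end{lemma}

\begin{proof}
Let $\mu=\sqrt Q\sigma$ and $q(t)=(1-b)/t-\mu$. Integration by parts gives
\[
0\le\int_0^Tt^b(\dot v-qv)^2dt=\int_0^Tt^b(\dot v^2+\mu^2v^2)dt-(2-b)\mu I-T^bq(T)v(T)^2 .
\]
Since $-q(T)\le\mu$, dividing by $\sigma$ proves the first claim.

For the second, split $I$ at $s_1=1/(Q\sigma)$ and $s_2=1/\sigma$, omitting any part beyond $T$. By Cauchy--Schwarz, $v(t)^2\le2t^{1-b}\sigma W$. Hence $[0,s_1]$ contributes at most $2W/Q$, and $s_1^bv(s_1)^2\le2W/Q$. For $t\ge s_2$ we have $t^{b-1}\le\sigma t^b$, so this range contributes at most $W/Q$. For $s_1\le t\le s_2$ we have $t^b\le2s_1^b$, and therefore
\[
t^bv(t)^2\le2s_1^b\Big(2v(s_1)^2+2\ell\int_{s_1}^ts\,\dot v^2ds\Big)\le\frac{8W}Q+4\ell P .
\]
Integrating against $dt/t$ multiplies this bound by at most $\ell$.
\end{proof}

\begin{pro}\label{pro:bias}
Let $0\le b<\underline b(Q)$, $\eta_k=1/(2Q)$ and $T=t_n\ge1$. Then
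\[
\|e_n\|^2\le C\,T^{-b}\Delta,\qquad \Delta:=\|(S+1/T)^{-b/2}f_*\|^2,
\]
where $C$ depends only on $b$ and $Q$.
\end{pro}

\begin{proof}
For $b=0$ this is nonexpansiveness, so let $b>0$.

\emph{Step 1: Differential inequalities.} We have $g_k:=\nabla F(e_k)=\frac1m\sum_j\phi_jK_{x_j}$, where $\phi_j$ lies between $e_k(x_j)$ and $Qe_k(x_j)$. By Cauchy--Schwarz, $\|S^{-1/2}g_k\|^2\le\frac1m\sum_j\phi_j^2$, with the inverse taken on the range of $S$. Averaging $(\phi_j-e_k(x_j))(Qe_k(x_j)-\phi_j)\ge0$ and $\phi_j^2\le Q\phi_je_k(x_j)$ yields
\begin{equation}\label{sector}
\|S^{-1/2}g_k\|^2+Q\|S^{1/2}e_k\|^2\le(1+Q)\la g_k,e_k\ra,\qquad\|g_k\|^2\le Q\la g_k,e_k\ra .
\end{equation}
Let $e(t)=e_k-(t-t_k)g_k$ on $[t_k,t_{k+1}]$, and put $E(t)=\|e(t)\|^2$ and $\Phi(t)=F(e(t))$. As $\nabla F$ is $Q$-Lipschitz and $t-t_k\le1/(2Q)$,
\begin{equation}\label{diff}
-2\dot\Phi\ge\|\dot e\|^2,\qquad-\dot E\ge\la g_k,e_k\ra\ge F(e_k)\ge\Phi .
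\end{equation}
Since $\|e(t)-e_k\|\le\|\dot e\|$, the first inequality of \eqref{sector} gives, for every $\varepsilon>0$,
\begin{equation}\label{sector2}
\|S^{-1/2}\dot e\|^2+Q\|S^{1/2}e\|^2\le-(1+\varepsilon)\frac{1+Q}2\dot E+C\|\dot e\|^2 .
\end{equation}
Here and below, $C$ may depend on $\varepsilon$.

\emph{Step 2: Weighted integrals.} Define $I,P,W$ for paths in $\HK$ by summing over an eigenbasis of $S$, with $\sigma$ the eigenvalue. Our paths are constant on $\ker S$, where we read $\dot v^2/\sigma$ as zero. Note that $\int_0^Tt^b(-\dot E)\,dt=bI(e)-T^bE(T)$. By \eqref{diff} and integration by parts,
\[
P(e)\le2(b+1)\int_0^Tt^b\Phi\,dt\le2b(b+1)I(e).
\]
In the same way, $\int_0^T(1+t)\|\dot e\|^2dt\le2\Phi(0)+2E(0)\le C\Delta$. Integrate \eqref{sector2} against $t^b\le1+t$. Because $(1+Q)/2\ge\sqrt Q$, the boundary term of $W$ is absorbed, and
\[
W(e)\le(1+\varepsilon)\frac{1+Q}2\,bI(e)+C\Delta .
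\]

\emph{Step 3: Closing the estimate.} Let $e^\circ(t)=\exp(-tS)e_0$. For the scalar path $\exp(-\sigma t)$, each of $I,P,W$ is at most $C\min\{T,1/\sigma\}^b$. So each is at most $C\Delta$ for $e^\circ$. The path $v=e-e^\circ$ starts at zero and has no component in $\ker S$, so Lemma \ref{lem:hardy} applies to it. Since $I,P,W$ are nonnegative quadratic forms, passing between $e$ and $v$ costs a factor $1+\varepsilon$ and an additive term $C\Delta$. We obtain
\[
I(e)\le(1+\varepsilon)^3\chi\,I(e)+C\Delta .
\]
The first inequality of the lemma gives $\chi=b(1+Q)/(2(2-b)\sqrt Q)$, which is less than one if $b<4\sqrt Q/(1+\sqrt Q)^2=\cosh^{-2}(\ell/4)$. For $\ell<1$ this threshold equals $\underline b(Q)$. For $\ell\ge1$ and $b<1/(23\ell^2)$, the second inequality gives $\chi=(3+8\ell+12\ell^2)b<1$. Taking $\varepsilon$ small yields $I(e)\le C\Delta$. Finally $T^bE(T)\le bI(e)$, because $E$ is nonincreasing.
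\end{proof}

\subsection{Cascades}

The lower bounds use finite problems in which the error starts in the first coordinate and is passed down to the last one. We write $u^j$ for coordinates and $\bfe_j$ for the standard basis.

\begin{pro}\label{pro:cascade}
There are universal constants $c_0>0$ and $Q_0$ with the following property. Let $Q>1$ and $b=1/(1+2c_0\log^2Q)$. There are $A\ge4$, $\varepsilon\in(0,1/2]$ and $c>0$, depending only on $Q$, such that for every $J\ge1$ there exist a finite set $X_J$, a probability $p\ge c2^{-J}$ on $X_J$, and a map $z:X_J\to\R^{J+1}$ with $|z|^2\le1/2$, satisfying:
\begin{enumerate}
\item[(i)] The matrix $\sum_xp(x)z(x)z(x)^\top$ is diagonal and positive definite. Its first diagonal entry is at least $c$ and its last is at least $cA^{-J}$. If $Q\ge Q_0$, then $|X_J|\le J/c$.
\item[(ii)] Let $|\hat p/p-1|\le\varepsilon$, let $0<\eta_k\le1/(2Q)$ with $\sum_k\eta_k=\infty$, and define
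\begin{equation}\label{casc}
u_0=\bfe_1,\qquad u_{k+1}=u_k-\eta_k\sum_x\hat p(x)\,\varphi(\la u_k,z(x)\ra)\,z(x).
\end{equation}
Then there is $\kappa\ge cA^{-bJ/2}$ such that $u_k^{J+1}\ge-\kappa/2$ for $t_k\le A^{J+1}$, and $u_k^{J+1}\ge\kappa$ for $A^{J+1}\le t_k\le A^{J+4}$.
\end{enumerate}
\end{pro}

Iteration \eqref{casc} is gradient descent on a convex function with $Q$-Lipschitz gradient and minimum at zero, so $|u_k|$ is nonincreasing.

We give two constructions. The first works for all $Q>1$ and yields the exponent $1-c_1\min\{1,\log^2Q\}$ in place of $b$. The second works for $Q\ge Q_0$ and yields $C_1/\log^2Q$. Both constants are universal, and we may assume $C_1/\log^2Q_0\le1/2$. Using the first for $Q<Q_0$ and the second otherwise, the exponent is at most $b$ once $c_0$ is small. This proves the proposition. In the next two subsections, $C$ and the constants in $O(\cdot)$ are universal.

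\subsection{A Cascade for Every Condition Number}\label{sec:small}

\emph{Step 1: The features.} Let $A=4$ and $\varepsilon=\theta=c_2\min\{1,\log Q\}$, where $c_2$ is a small universal constant. Let $p$ be uniform on $X_J=\{-1,1\}^J$, and put
\[
N_j(x)=\prod_{i<j}\cos\theta\,(\cos\theta+x_i\sin\theta)\quad(1\le j\le J+1),\qquad N_{J+2}=0 .
\]
The functions $N_1,\dots,N_{J+1}$ are positive, and $|N_{j+1}/N_j-1|\le2\theta$ for $j\le J$. Each factor has mean and second moment $\cos^2\theta$, so $\sum_xpN_iN_j=\cos^{2(j-1)}\theta$ for $i\le j\le J+1$. Therefore $N_j-N_{j+1}=\beta_j\psi_j$, where $\psi_1,\dots,\psi_{J+1}$ are orthonormal in $L^2(p)$, all $\beta_j>0$, and
\[
\beta_1=\sin\theta,\qquad\beta_{J+1}=\cos^J\theta .
\]
Define
\[
\sigma_j=\tfrac12\,4^{-j}\ \ (j\le J),\qquad\sigma_{J+1}=\tfrac\theta2\,4^{-J-4},\qquad\lambda_j=\sigma_j/\sqrt Q,\qquad z^j=\sqrt{\lambda_j}\,\psi_j .
\]
As $\psi_j$ depends on at most $j$ signs, $\psi_j^2\le2^j$. Thus $|z|^2\le1/2$, and the covariance is as required in (i).

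\emph{Step 2: A positive test function.} Let $h(s)=(1-s)_+(1+2s)$. On $[0,1)$, both $|h-1|$ and $|h'-1|$ are at most $4s$. Define $v(t)\in\R^{J+1}$ by $v^i(t)=\beta_ih(\sigma_it)/\sqrt{\lambda_i}$, and put
\[
U(t)=\la v(t),z\ra=\sum_ih(\sigma_it)\beta_i\psi_i,\qquad D(t)=\sum_ih'(\sigma_it)\beta_i\psi_i .
\]
By orthonormality, $\dot v=\sqrt Q\sum_xpDz$ for almost every $t$.

For $t\le4^{J+4}$, let $j=j(t)\le J+1$ be the least index with $\sigma_jt<1$. Terms with $i<j$ vanish in both sums, and $\sum_{i\ge j}\beta_i\psi_i=N_j$. For $j\le i\le J$ we have $\sigma_it\le4^{j-i}$ and $|\beta_i\psi_i|\le2\theta\,2^{i-j}N_j$. For $i=J+1$ we have $\sigma_it\le\theta4^{j-i}$ and $|\beta_i\psi_i|\le2^{i-j}N_j$. Summing gives the pointwise bounds
\[
|U(t)-N_j|\le16\theta N_j,\qquad|D(t)-N_j|\le16\theta N_j .
\]

\emph{Step 3: A monotone quantity.} Suppose $t_{k+1}\le4^{J+4}$, and let $\bar D$ be the average of $D$ over $[t_k,t_{k+1}]$. On this interval $j(t)$ changes by at most one. Hence, if $c_2$ is small, $U(t_{k+1})>0$ and
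\[
q:=\frac{\sqrt Q\,p\bar D}{\hat p\,U(t_{k+1})}=\sqrt Q\,(1+O(\theta))\in[1,Q]
\]
at every $x$. Since $\varphi(s)\le qs$ for all real $s$,
\begin{align*}
\la u_{k+1},v(t_{k+1})\ra&=\la u_k,v(t_{k+1})\ra-\eta_k\sum_x\hat p\,\varphi(\la u_k,z\ra)\,U(t_{k+1})\\
&\ge\la u_k,v(t_{k+1})\ra-\eta_k\sqrt Q\sum_xp\bar D\la u_k,z\ra=\la u_k,v(t_k)\ra .
\end{align*}
Thus $\la u_k,v(t_k)\ra\ge\beta_1/\sqrt{\lambda_1}$. For $4^{J+1}\le t_k\le4^{J+4}$, only the last coordinate of $v(t_k)$ is nonzero, and it lies in $(0,2\beta_{J+1}/\sqrt{\lambda_{J+1}}]$. Using $\cos\theta\le e^{-\theta^2/2}$, we get for some $c=c(Q)>0$
\[
u_k^{J+1}\ge c\,(2\cos\theta)^{-J}\ge c\,A^{-(1-\theta^2/\log4)J/2}.
\]

Finally, repeat this step with the first $J$ coordinates of $v$ set to zero. Then $U$ and $D$ both equal $(1+O(\theta))N_{J+1}$, and the initial inner product is zero. This gives $u_k^{J+1}\ge0$ whenever $t_k\le4^{J+4}$, and completes (ii). \qed

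\subsection{A Cascade for Large Condition Numbers}\label{sec:large}

\emph{Step 1: The features.} Let $n=\lfloor\frac1{20}\log_2Q\rfloor$, which is large when $Q\ge Q_0$. Put $B=2^n$, $A=B^4$ and $\varepsilon=1/2$, so that $Q\ge A^5$. With $\vartheta_i=i\pi/(2n)$, define unit vectors in $\R^2$ and weights by
\begin{align*}
\mathbf n_i&=(-\sin\vartheta_i,\cos\vartheta_i),&\bar\omega_i&=2^{-i}\qquad(1\le i\le n),\\
\mathbf n_{n+1}&=(1,0),&\bar\omega_{n+1}&=2^{-n},\\
\mathbf n_0&=(1,1)/\sqrt2,&\bar\omega_0&=\textstyle\sum_{i=1}^n2^{-i}\sin2\vartheta_i .
\end{align*}
The last choice makes $\sum_i\bar\omega_i\mathbf n_i\mathbf n_i^\top$ diagonal. Let $X_J=\{1,\dots,J\}\times\{0,\dots,n+1\}$, with $p(j,i)$ proportional to $2^{-j}$. Let $z(j,i)$ be the positive multiple of $\mathbf n_i$, placed in coordinates $j,j+1$, for which $p|z|^2=A^{-j}\bar\omega_i/Q$. Then $|z|^2\le(n+2)/Q\le1/2$, and (i) holds.

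Iteration \eqref{casc} is gradient descent on
\[
\Psi(u)=\sum_{j=1}^JA^{-j}\big(G_j^-+Q^{-1}G_j^+\big)(u^j,u^{j+1}),\qquad G_j^\pm(w)=\frac12\sum_i\omega_{ji}\la w,\mathbf n_i\ra_\pm^2,
\]
where $\omega_{ji}/\bar\omega_i\in[1/2,3/2]$. The gradients of $G_j^\pm$ are $C$-Lipschitz. The terms $i=n$ and $i=n+1$ give
\begin{equation}\label{coercive}
G_j^-(w)\ge(w^1)^2/(4B).
\end{equation}

\emph{Step 2: A quarter turn.} Let $w(s)=\varrho(\cos\vartheta,\sin\vartheta)$ be the gradient flow of $G_j^-$ from $(1,0)$. In the first quadrant,
\[
-\dot\varrho/\varrho=\sum\omega_{ji}\sin^2(\vartheta_i-\vartheta),\qquad\dot\vartheta=\sum\omega_{ji}\sin(\vartheta_i-\vartheta)\cos(\vartheta_i-\vartheta),
\]
with sums over the indices $1\le i\le n$ with $\vartheta_i>\vartheta$. The angle increases and the ray $\vartheta=\pi/2$ consists of equilibria, so the flow stays in the quadrant.

Let $i_0$ be the least index in the sums. If $i_0=n$, the ratio of the first sum to the second is at most $\tan(\pi/2n)$. If $i_0<n$, the first sum is at most $C2^{-i_0}/n^2$, while the term $i_0+1$ of the second is at least $2^{-i_0}/(Cn)$. In both cases $-\dot\varrho/\varrho\le(C/n)\dot\vartheta$, so $\varrho\ge1-C/n$ at all times. Also $G_j^-(w(s))\le1/(2s)$ by \eqref{basic}. With \eqref{coercive}, this gives $w^1(s)\le2/B$ for $s\ge B^3/2$, and hence
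\begin{equation}\label{turn}
w^2(s)\ge1-C/n\qquad\text{for }s\ge B^3/2 .
\end{equation}

\emph{Step 3: Successive turns.} Let $k_0=0$, and for $j\ge1$ let $k_j$ be the first index with $t_{k_j}\ge T_j:=B^3A^j$. Stage $j$ runs from $k_{j-1}$ to $k_j$ and lasts between $T_j/2$ and $2T_j$. Put $\alpha_j=u^j_{k_{j-1}}$. We prove by induction that, for $1\le j\le J+1$,
\begin{equation}\label{ind}
|u_{k_{j-1}}-\alpha_j\bfe_j|\le\alpha_j/n,\qquad\alpha_j\ge(1-C/n)\alpha_{j-1}\ge\alpha_{j-1}/2\quad(\text{if }j\ge2).
\end{equation}
For $j=1$ we have $u_0=\bfe_1$. Assume \eqref{ind} up to some $j\le J$. Then $|u_k|\le2\alpha_i$ during stage $i$, for each $i\le j$.

Let $\tilde u(t)$ be the vector $\alpha_jw(A^{-j}(t-t_{k_{j-1}}))$, placed in coordinates $j,j+1$. At $\tilde u(t)$, only the terms $j-1$, $j$ and $j+1$ of $\Psi$ can have a nonzero gradient, and $\nabla G_{j-1}^-(0,\tilde u^j)=0$ because $\tilde u^j\ge0$. As $Q\ge A^2$, it follows that $|\dot{\tilde u}+\nabla\Psi(\tilde u)|\le CA^{-j-1}\alpha_j$. Moreover, $\dot{\tilde u}$ is Lipschitz with constant $CA^{-2j}\alpha_j$. So $\tilde u(t_k)$ satisfies the recursion \eqref{casc} up to an error $C\eta_kA^{-j-1}\alpha_j$ per step. By nonexpansiveness, throughout stage $j$,
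\begin{equation}\label{track}
|u_k-\tilde u(t_k)|\le\alpha_j/n+C\alpha_j/B\le2\alpha_j/n .
\end{equation}
Together with \eqref{turn}, this gives $\alpha_{j+1}\ge(1-C/n)\alpha_j$.

It remains to bound the other coordinates of $u_{k_j}$. By \eqref{coercive} and \eqref{basic},
\[
\sum_{i\le j}(u_{k_j}^i)^2\le4BA^j\,\Psi(u_{k_j})\le\frac{16BA^j\alpha_j^2}{T_j}=\frac{16\alpha_j^2}{B^2}.
\]
The coordinates $i\ge j+2$ start at zero and are moved only by the terms of $\Psi$ with index at least $j+1$. For all $k\le k_j$, their joint norm is therefore at most
\begin{equation}\label{future}
CA^{-j-1}\sum_{i\le j}T_i\alpha_i\le\frac{C\alpha_j}B\sum_{i\le j}(2/A)^{j-i}\le\frac{2C\alpha_j}B .
\end{equation}
Since $B=2^n$ and $n$ is large, \eqref{ind} follows for $j+1$.

\emph{Step 4: The last coordinate.} Put $\kappa=\alpha_{J+1}/2$. By \eqref{track} and \eqref{future}, $u_k^{J+1}\ge-\kappa/2$ for $k\le k_J$. For $k\ge k_J$, compare $u_k$ with the constant vector $\alpha_{J+1}\bfe_{J+1}$, at which $|\nabla\Psi|\le CA^{-J}\alpha_{J+1}/Q$. As $Q\ge A^5$, their distance is at most $(1/n+C/A)\alpha_{J+1}\le\kappa$ until time $A^{J+4}$. Since $T_J\le A^{J+1}$, this proves (ii), with
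\[
\kappa\ge\tfrac12(1-C/n)^J\ge\tfrac12A^{-C_1J/(2\log^2Q)}.
\]
The last inequality holds because both $n$ and $\log A$ are of order $\log Q$. \qed

\section{Sample Error and Finite Sample Bounds}\label{sec:sample}

From now on, constants may depend on the learning problem and on $H$, but not on $m$ or $\delta$.

\subsection{Sample Errors}

The following lemma controls the effect of a perturbation of the gradient.

\begin{lemma}\label{lem:stab}
Let $0\preceq S\preceq H_k\preceq QS$ be self-adjoint with $\|S\|\le1$. Let $\eta_k\le1/(2Q)$ and $\lambda\in[0,1]$, and suppose that $\la\xi_k,d\ra^2\le\nu^2\la(S+\lambda)d,d\ra$ for all $d$. If $d_0=0$ and $d_{k+1}=d_k-\eta_k(H_kd_k+\xi_k)$, then $\|d_k\|^2\le3\nu^2t_k\exp(\lambda t_k)$.
\end{lemma}

\begin{proof}
We have $2\eta_k\|H_kd\|^2\le\la H_kd,d\ra$, $\|\xi_k\|^2\le2\nu^2$ and $2|\la\xi_k,d\ra|\le\nu^2+\la(S+\lambda)d,d\ra$. Expanding the square gives $\|d_{k+1}\|^2\le(1+\eta_k\lambda)\|d_k\|^2+3\eta_k\nu^2$, and the claim follows by induction.
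\end{proof}

\begin{lemma}\label{lem:conc}
Let Assumptions \ref{as:loss}--\ref{as:cap} hold with $r\le1$. Let $b=2r-1$, $L=\log(4/\delta)$ and $\frac12\le\lambda m^{1/(2r+\gamma)}\le1$. With probability at least $1-\delta$,
\[
\Sigma+\lambda\preceq CL^2(S+\lambda),\qquad\|(S+\lambda)^{-1/2}\xi\|^2\le CL^4\lambda^{2r},\qquad\|(S+\lambda)^{-b/2}f_*\|^2\le CL^2 .
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality in Hilbert space \cite[Proposition 2]{CDV}. If $\|\zeta\|\le B$ and $\mathbb E\|\zeta\|^2\le s^2$, then the mean of $m$ independent copies is within $2(2B/m+s/\sqrt m)L$ of $\mathbb E\zeta$, with probability at least $1-\delta/2$. Apply it to $(\Sigma+\lambda)^{-1/2}K_x\otimes K_x$ in the Hilbert--Schmidt norm, and to $(\Sigma+\lambda)^{-1/2}V'(y,f_*(x))K_x$. Then $\omega=\|(\Sigma+\lambda)^{-1/2}(\Sigma-S)\|$ and $\|(\Sigma+\lambda)^{-1/2}\xi\|$ are both at most
\[
CL\Big(\frac1{m\sqrt\lambda}+\sqrt{\frac{\mathcal N(\lambda)}m}\Big)\le C'L\lambda^r .
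\]
From $2\la(\Sigma-S)f,f\ra\le\la(\Sigma+\lambda)f,f\ra+\omega^2\|f\|^2$ we get $\Sigma+\lambda\preceq(2+\omega^2/\lambda)(S+\lambda)$. This gives the first two claims. The third follows from the first by operator monotonicity of $s\mapsto s^b$.
\end{proof}

\subsection{Deriving the Finite Sample Bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\lambda=1/t_n$, $b=2r-1$ and $\nu=\|(S+\lambda)^{-1/2}\xi\|$. The differences $d_k=f_k-f_*-e_k$ satisfy the recursion of Lemma \ref{lem:stab} with $\xi_k=\xi$ and $H_k=\frac1m\sum_jq_{jk}K_{x_j}\otimes K_{x_j}$, where $q_{jk}\in[1,Q]$ is a difference quotient of $V'(y_j,\cdot)$. So $\lambda\|d_n\|^2\le9\nu^2$. On the event of Lemma \ref{lem:conc}, Lemma \ref{lem:dec} and Proposition \ref{pro:bias} give
\[
\|(S+\lambda)^{1/2}(f_{2n}-f_*)\|^2\le C\big(\nu^2+\lambda^{2r}\|(S+\lambda)^{-b/2}f_*\|^2\big)\le C'L^4\lambda^{2r}.
\]
Replacing $S+\lambda$ by $\Sigma$ costs a factor $CL^2$, and \eqref{sandwich} concludes the proof.
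\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:tik}]
The error $e=f_{\mathbf z,\lambda}-f_*$ satisfies $\nabla F(e)+\lambda e=-\xi-\lambda f_*$. Taking the inner product with $e$ gives
\[
\|(S+\lambda)^{1/2}e\|\le\nu+\lambda\|(S+\lambda)^{-1/2}f_*\|\le\nu+\lambda^r\|(S+\lambda)^{-b/2}f_*\|,
\]
since $b\le1$. Conclude as above.
\end{proof}

\subsection{Deriving the Lower Bounds}

We prove Theorems \ref{thm:lower} and \ref{thm:abs} together. For the absolute loss, choose $Q\ge Q_0$ so large that the exponent defined by \eqref{rbar} is below the prescribed one. It suffices to prove the bound for this smaller exponent. In both cases, take $b,A,\varepsilon$ from Proposition \ref{pro:cascade}, so that $1+b<2\bar r$, and put
\[
T=m^{1/(2\bar r+\gamma)}.
\]
We will show that cascades keep the risk large until time $T$, and that noise keeps it large afterwards.

\emph{Step 1: The problem.} Let $X$ be the disjoint union of $\mathbb N$ and the sets $X_J$, $J\ge1$. The kernel vanishes between different parts. On $X_J$, put
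\[
\rho_X=\pi_Jp,\qquad K(x,x')=\varsigma_J\la z(x),z(x')\ra,\qquad f_*=e^{-\sqrt J}\sqrt{\varsigma_J}\,z^1,
\]
where $\pi_J=1/(2J(J+1))$ and $\varsigma_J=J^{-3/\gamma}$. Write $s_J=\pi_J\varsigma_J$. On $\mathbb N$, let $\rho_X(i)$ be proportional to $i^{-1/\gamma}$ with total mass $1/2$, let $K(i,i')=\mathbf 1\{i=i'\}$, and let $f_*=0$.

For the loss $V_Q$, take $y=f_*(x)$ on each $X_J$, and $y$ uniform on $\{1,-1/Q\}$ on $\mathbb N$. Then $f_*$ minimizes the risk and Assumption \ref{as:loss} holds with $M=1$. For the absolute loss, take $y=f_*(x)+\epsilon$ everywhere, where $\epsilon$ has density $1/(2Q)$ on $[-Q,0]$ and $1/2$ on $(0,1]$. Then
\begin{equation}\label{absgrad}
-\mathbb E\big[V'_-(y,f_*(x)-s)\mid x\big]=\varphi(s)/Q\qquad\text{for }|s|\le1 .
\end{equation}
In both cases, an error $s$ at a point costs at least $\min\{s^2,1\}/(2Q)$ in conditional excess risk.

The part $X_J$ contributes $J+1$ eigenvalues of $\Sigma$, each at most $s_J$, and $\sum_J(J+1)s_J^\gamma<\infty$. The part $\mathbb N$ contributes the eigenvalues $\rho_X(i)$. So Assumption \ref{as:cap} holds. The restriction of $f_*$ to $X_J$ is an eigenvector of norm $e^{-\sqrt J}$ with eigenvalue at least $cs_J$. So Assumption \ref{as:source} holds for every $r$.

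Let $n_x$ be the number of sample inputs equal to $x$. By Chernoff's bound, with probability tending to one,
\begin{equation}\label{counts}
\Big|\frac{n_x}{m\rho_X(x)}-1\Big|\le\varepsilon\qquad\text{whenever }\rho_X(x)\ge1/T .
\end{equation}
For large $m$ this covers every $X_J$ with $A^J\le T$, because then $2^J\le\sqrt T$. This event, like those below, does not depend on the step sizes. Fix a step sequence and an index $k$. Changing the later steps, we may assume $\sum_i\eta_i=\infty$.

\emph{Step 2: Reduction to a cascade.} Choose $J_0$ such that $Hs_J\le1/(2Q)$ and $s_J\le As_{J+1}$ for $J\ge J_0$. Let $J\ge J_0$ with $A^J\le T$. Iteration \eqref{alg} acts separately on each part of $X$. On $X_J$, write
\[
f_*-f_i=e^{-\sqrt J}\sqrt{\varsigma_J}\,\la\hat u_i,z\ra,\qquad\hat p(x)=\frac{n_x}{m\pi_J}.
\]
For the loss $V_Q$, positive homogeneity of $\varphi$ shows that $\hat u_i$ equals the sequence $u_i$ of \eqref{casc} with step sizes $s'_J\eta_i$, where $s_J'=s_J$.

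For the absolute loss, define $u_i$ in the same way with $s'_J=s_J/Q$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that an empirical distribution function based on $n$ observations has uniform error above $s$ with probability at most $2e^{-2ns^2}$. So, with probability tending to one, this error for the noise is at most $\log m/\sqrt{n_x}$ at every point in \eqref{counts}. By \eqref{absgrad}, as long as $|\hat u_i|\le2$, the sequence $\hat u_i$ follows \eqref{casc} with a term $\zeta_i(x)$ added to $\varphi$, where
\[
\sum_x\hat p(x)\zeta_i(x)^2\le\nu^2:=\frac{4Q^2e^{2\sqrt J}|X_J|\log^2m}{s_J\,m}\le m^{-1+o(1)}.
\]
Apply Lemma \ref{lem:stab} with $S=\sum_x\hat pzz^\top$ and $\lambda=0$. Since $A^{J(1+b)}\le T^{2\bar r}=m/T^\gamma$, we get
\begin{equation}\label{close}
|\hat u_i-u_i|^2\le3\nu^2A^{J+4}=o(A^{-bJ})\qquad\text{for }s'_Jt_i\le A^{J+4},
\end{equation}
uniformly in $J$ and in the step sizes. As $|u_i|\le1$, this also verifies $|\hat u_i|\le2$ by induction. Thus \eqref{close} holds for both losses, and $|f_i-f_*|\le1$ on $X_J$ in this range.

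\emph{Step 3: Stopping before time $T$.} The intervals $[A^{J+2}/s'_J,\,A^{J+4}/s'_J]$, $J\ge J_0$, cover a half-line $[\tau_0,\infty)$. If $\tau_0\le t_k\le T$, pick one that contains $t_k$. Then $A^J\le T$, and Proposition \ref{pro:cascade} gives $u_k^{J+1}\ge\kappa$. The indices with $s'_Jt_i<A^{J+1}$ carry at most a third of the weight in $\bar f_k$, so the weighted average of the $u_i^{J+1}$ is at least $\kappa/2$. By \eqref{close}, the corresponding two quantities for $\hat u$ are at least $\kappa/4$. As the covariance is diagonal, both $f_k$ and $\bar f_k$ have excess risk at least
\[
c\,s_Je^{-2\sqrt J}A^{-J(1+b)}\ge c'A^{-2\bar rJ}\ge c'T^{-2\bar r}.
\]

If $t_k<\tau_0$, use instead a fixed $J\ge J_0$ with $Qs'_J\tau_0\le1/4$. Then $|u_i-\bfe_1|\le1/4$ and $\hat u_i^1\ge1/2$ for all $i\le k$, so both excess risks exceed a positive constant.

\emph{Step 4: Stopping after time $T$.} There are at least $cT^\gamma$ points $x\in\mathbb N$ with $1/T\le\rho_X(x)\le2/T$. For such a point, put
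\[
w=\frac{n_x}m\in\Big[\frac1{2T},\frac3T\Big],\qquad h=\frac1{\sqrt{n_x}},\qquad G(a)=\frac1{n_x}\sum_{j:\,x_j=x}V'_-(y_j,a).
\]
Call $x$ \emph{good} if $G(h)\le-h$. The summands of $G(h)$ are bounded, have mean in $[0,Qh]$, and have variance tending to one. By the central limit theorem, given the inputs, each of these points is good with probability bounded away from zero, independently of the others. So, with probability tending to one, at least $c'T^\gamma$ points are good.

At a good point, the values $a_i=f_i(x)$ satisfy $a_{i+1}=a_i-\eta_iwG(a_i)$. If $a_i\le h$, then $a_{i+1}\ge a_i+\eta_iwh$, since $G$ is nondecreasing. If $a_i>h$, then $a_{i+1}\ge h/2$ for large $m$. For $V_Q$ this holds because the update map is nondecreasing. For the absolute loss it holds because a step has length at most $3H/T$, and $T^3/m\to\infty$. By induction,
\[
a_i\ge h\min\{wt_i,1/2\}.
\]
If $t_k\ge T$, the indices with $t_i\ge T/2$ carry at least a third of the weight in $\bar f_k$. Hence $f_k(x)$ and $\bar f_k(x)$ are both at least $h/12$. Each good point contributes at least $c/m$ to the excess risk, for a total of order $T^\gamma/m=T^{-2\bar r}$. This proves \eqref{lower} for both losses.

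\emph{Step 5: Tikhonov regularization with the absolute loss.} Let $\lambda=m^{-1/(2+\gamma)}$, fix $D>0$, and put $\mathcal B=\{e:\|(\Sigma+\lambda)^{1/2}e\|\le D\lambda\}$. For large $m$, every $e\in\mathcal B$ has $\|e\|_\infty\le D\sqrt\lambda\le1$. By \eqref{absgrad}, the excess risk of $f_*+e$ then lies between $\|e\|_\rho^2/(2Q)$ and $\|e\|_\rho^2/2$. The loss is $1$-Lipschitz, so symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give
\[
\mathbb E\sup_{e\in\mathcal B}\big|(\Ez-\E)(f_*+e)-(\Ez-\E)(f_*)\big|\le4D\lambda\sqrt{\mathcal N(\lambda)/m}\le CD\lambda^2 .
\]
Also $|\la f_*,e\ra|\le C\|e\|_\rho$, by Assumption \ref{as:source} with $r=1$. By Markov's inequality, with probability at least $1-\delta$, the penalized objective at $f_*+e$ exceeds its value at $f_*$ by at least
\[
\Big(\frac{D^2}{2Q}-\frac{2CD}\delta\Big)\lambda^2
\]
for every $e$ on the boundary of $\mathcal B$. For $D>4CQ/\delta$ this is positive. By convexity, $f_{\mathbf z,\lambda}-f_*\in\mathcal B$, and the excess risk is at most $D^2\lambda^2/2$. The proofs of Theorems \ref{thm:lower} and \ref{thm:abs} are complete. \qed

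\section{Conclusions}

For convex losses, early stopping and penalization are not statistically interchangeable. The smoothness that gradient descent can be guaranteed to use is governed by $\log^2Q$, and for every $Q>1$ it is less than what Tikhonov regularization can use. Neither bounded step size schedules nor averaging remove the gap.

The constants in our two bounds on $r^*(Q)$ differ, and its exact value remains open. Our examples use specially constructed kernels and a jump of the conditional curvature at the target. It would be useful to know which standard kernels admit such cascades, and whether momentum or unbounded step sizes change the critical exponent.

\end{document}
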